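\documentclass[a4paper,12pt]{amsart}
\usepackage[a4paper,top=35mm,bottom=35mm,inner=28mm,outer=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PosSLP}{\mathsf{PosSLP}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}

\title{Exact hyperbolic programming in degree three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The solution of a hyperbolic program defined by a cubic form in $n$ variables can have algebraic degree exponential in $n$, and the known exact algorithms use exponentially many arithmetic operations. We show that polynomially many suffice to decide feasibility and, on a compact section of the cone, to compare the optimal value with a rational number and to find the multiplicity of the solution. No genericity or determinantal representation is assumed. The decision problem turns out to be polynomial-time equivalent to $\PosSLP$, the problem of finding the sign of an integer given by a straight-line program. In contrast, finding the maximal multiplicity on the cone of a cubic is complete for the existential theory of the reals.
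\end{abstract}

\maketitle

\section*{Introduction}

A semidefinite program whose matrices have a fixed size can be solved exactly in polynomial time. For feasibility this is due to Porkolab and Khachiyan \cite{PK}, and the symbolic algorithms of Henrion, Naldi and Safey El Din \cite{HNS1,HNS2} also return an algebraic description of a solution, from which its rank can be read off. Behind these results lies the fact that the size of the matrices bounds the number of essential variables, and with it the algebraic degree of the solution.

We study the same question for \emph{hyperbolic programming}. A form $f\in\RR[x_1,\dots,x_n]$ is \emph{hyperbolic} with respect to $e\in\RR^n$ if $f(e)\neq0$ and all roots of $t\mapsto f(te-x)$ are real for every real $x$. These roots are the \emph{eigenvalues} of $x$, and the number of zero eigenvalues is its \emph{multiplicity}. The points without negative eigenvalues form the convex \emph{hyperbolicity cone} $\Lambda_+$. A hyperbolic program asks for the infimum of a linear form on an affine section of this cone. Naldi and Plaumann \cite{NP} began the study of exact algorithms in this setting. They consider two tasks: certifying the optimal value and the multiplicity of a solution, and finding the largest multiplicity on a section. Their methods return rational univariate representations, at a cost which is exponential in $n$.

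The degree of $f$ plays the role of the matrix size, but it does not bound $n$. Degree two reduces to linear algebra, so the first case in question is degree three. Hyperbolic cubics have non-empty interior among all cubics \cite{Nuij}, and for some of them no power has a definite determinantal representation \cite{Saunderson}. The optimal value can have degree at least $2^{n-2}$ (Example \ref{ex:roots}), so a univariate representation of the solution is in general exponentially long. Numerical methods meet the same obstacle. The known separation bounds call for exponentially many digits, while interior point methods are guaranteed to gain only a bounded number per iteration \cite{Guler,Renegar}. Newton's method doubles the number of digits, but only close to a non-degenerate solution. The best upper bound known to us is that of Meiburg \cite{Meiburg}, which places feasibility for all closed convex semialgebraic sets in the class $\mathsf{BPP}^{\mathsf{C}_2\mathsf{P}}$ of the counting hierarchy. For the related problem of local minimization of cubics \cite{AZ}, the recent interior point method \cite{Cubic} computes approximate solutions only.

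Our results are as follows. For every hyperbolic cubic, $2^k$ digits of the optimal value on the section of constant trace can be computed with $O(n^5k(n+k))$ arithmetic operations, however degenerate the data (Theorem \ref{thm:fast}). From this we derive the main result, Theorem \ref{thm:exact}. If the data are rational of bit size $b$, a number of operations polynomial in $n$ and $\log b$ decides whether an arbitrary affine subspace meets $\Lambda_+$. On a compact section, the same bound holds for comparing the optimal value with a rational number and for finding the multiplicity of the solution. The count is in arithmetic operations, and the numbers involved can be exponentially long. In the Turing model the algorithm therefore needs an oracle for $\PosSLP$. We show that, conversely, $\PosSLP$ reduces to cubic hyperbolic programming (Theorem \ref{thm:hard}). Thus the theorem of Porkolab and Khachiyan extends to hyperbolic cubics if and only if $\PosSLP$ can be solved in polynomial time. The second task of \cite{NP} behaves differently: for cubics it is already $\exists\RR$-complete (Proposition \ref{prop:mult}). The hardness results persist in higher degree, but we have no comparable algorithm in degree four or more.

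The algorithm rests on a geometric statement. The central path of a cubic program is covered by $O(n^2)$ arcs, each of which is exponentially close to a polynomial curve in the fourth root of the barrier parameter (Theorem \ref{thm:pieces}). Dividing a central path into long, nearly straight parts is an idea from linear programming \cite{VY,ADLNV}, where the number of parts can be exponential \cite{ABGJ}. Extrapolation in a fractional power of the parameter was used for complementarity problems in \cite{SWM}. Combining fast convergence with a separation bound goes back at least to Tiwari \cite{Tiwari}; see also \cite{ABKM,ESY}. Tarasov and Vyalyi \cite{TV} reduced $\PosSLP$ to semidefinite programs of unbounded size, which are hyperbolic programs of unbounded degree.

Section \ref{sec:prelim} collects the facts we need. Section \ref{sec:path} describes the central path. Section \ref{sec:HP} contains the algorithm, the main theorem and some examples, and Section \ref{sec:hard} the hardness results.

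\section{Preliminaries}\label{sec:prelim}

Throughout, $f$ is a cubic form on $\RR^n$, hyperbolic with respect to $e$ and scaled so that $f(e)=1$. We write $T$ for the symmetric trilinear form with $T(x,x,x)=f(x)$ and $\Lambda_{++}$ for the interior of $\Lambda_+$. The relation $u\preceq v$ means $v-u\in\Lambda_+$.

\begin{theorem}[G{\aa}rding \cite{Garding}]\label{thm:garding}
The cone $\Lambda_+$ is convex, and $f$ is hyperbolic with the same cone with respect to every point of $\Lambda_{++}$. The form $T$ is nonnegative on $\Lambda_+^3$, and $f$ is invariant under translations by $\Lambda_+\cap-\Lambda_+$.
\end{theorem}

In particular, $T$ is monotone on $\Lambda_+$ in each argument. For $x\in\Lambda_{++}$, the roots $\lambda_i$ of $f(tx-u)$ are the eigenvalues of $u$ \emph{relative to} $x$. We put
\[
\tr_x(u)=\sum\lambda_i=\frac{3T(x,x,u)}{f(x)},\qquad \|u\|_x^2=\sum\lambda_i^2 .
\]
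Since $f(x+tu)=f(x)\prod(1+t\lambda_i)$, the first two derivatives of $-\log f$ at $x$ are $-\tr_x$ and $\|\cdot\|_x^2$. The kernel of $\|\cdot\|_x$ is $\Lambda_+\cap-\Lambda_+$, and the cone is \emph{pointed} if this space is zero. The least $r$ with $-rx\preceq u\preceq rx$ is $\max|\lambda_i|$. Hence, for $x,x'\in\Lambda_{++}$ and a linear form $g$ which is nonnegative on $\Lambda_+$,
\begin{equation}\label{eq:order}
|g(u)|\le g(x)\|u\|_x,\qquad\quad x'\preceq rx\ \Longrightarrow\ \|u\|_x\le\sqrt3\,r\,\|u\|_{x'} .
\end{equation}

Although $f$ need not be a determinant, its restrictions to small subspaces are.

\begin{theorem}[Buckley, Ko\v{s}ir \cite{BK}]\label{thm:BK}
If $n\le4$, then $f=\det A(x)$ for a linear pencil $A$ of Hermitian $3\times3$ matrices with $A(e)=I$.
\end{theorem}

The result is proved in \cite[Section 6]{BK} for smooth surfaces. The general case follows by passing to a limit, as in \cite{Saunderson}: smooth hyperbolic forms are dense \cite{Nuij}, and the coefficient matrices stay bounded because their eigenvalues do.

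The \emph{standard section} of \cite{NP} is $\{x\in\Lambda_+ : e^Tx=1\}$. The next observation supplies our examples.

\begin{lemma}\label{lem:oval}
Let $P$ be a real polynomial of degree at most three, and suppose that $0$ lies in a bounded connected component $U$ of $\{P>0\}$. Then $x_0^3P(z/x_0)$ is hyperbolic with respect to $e=(1,0)$, with standard section $\{1\}\times\overline U$.
\end{lemma}
\begin{proof}
On every line through $0$, the polynomial $P$ has a root on each side of $0$. A third root, if there is one, is then real too. This is hyperbolicity of the homogenization. The section of $\Lambda_{++}$ by $x_0=1$ is open and convex, contains $0$, and $P$ is positive on it and zero on its boundary. So it equals $U$.
\end{proof}

An \emph{operation} is an addition, subtraction, multiplication, division or comparison. The problem $\PosSLP$ asks whether the integer computed from $1$ by a straight-line program with $+,-,\times$ is positive. An algorithm using polynomially many operations on rational input can be simulated in polynomial time with an oracle for $\PosSLP$ \cite{ABKM}. We also need a separation bound.

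\begin{lemma}\label{lem:gap}
Let $Z\subset\RR$ be defined by a first-order formula in $O(n)$ variables, with a bounded number of quantifier blocks and with integer polynomials of degree at most $D$ and bit size at most $b$. Every non-zero boundary point $z$ of $Z$ satisfies $2^{-2^q}\le|z|\le2^{2^q}$, where $q$ is a fixed polynomial in $n$, $\log D$ and $\log b$.
\end{lemma}
\begin{proof}
By quantifier elimination \cite[Theorem 14.16]{BPR}, $z$ is a root of a non-zero integer polynomial of bit size $b(D+1)^{n^{O(1)}}$. Apply Cauchy's bound.
\end{proof}

For numbers, quadratic forms, Hermitian matrices or points of $\Lambda_+$, we write $u\lesssim v$ if $u$ is at most an absolute constant times $v$ in the relevant order. We write $u\asymp v$ if also $v\lesssim u$. The symbols $\lesssim_n$ and $\asymp_n$ allow a factor $2^{O(n)}$. No implied constant depends on the data.

\section{The central path}\label{sec:path}

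In this section $\Lambda_+$ is pointed. Let $\tau=\frac13\tr_e$, and consider the section of constant trace
\[
\Sigma=\{x\in\Lambda_+ : \tau(x)=1\}.
\]
Within its affine hull, $\Sigma$ lies between the $\|\cdot\|_e$-balls of radii $1$ and $3$ around $e$. We call a linear form $\ell$ \emph{normalized} if its restriction to $\ker\tau$ has dual norm in $[\frac1{16},\frac14]$ with respect to $\|\cdot\|_e$. Fix such an $\ell$ and a minimizer $p$ of $\ell$ on $\Sigma$, and put
\[
y=\ell-\ell(p)\tau,\qquad S=\ker\tau\cap\ker y .
\]
Then $0\le y\lesssim1$ on $\Sigma$, with $y(p)=0$ and $y(e)\asymp1$. For $0<\mu\le1$, let $x_\mu$ be the minimizer of
\[
\Phi_\mu=\ell/\mu-\log f
\]
on the relative interior of $\Sigma$. The continuous curve $\mu\mapsto x_\mu$ is the \emph{central path}. We attach to it a number and a positive definite quadratic form on $S$:
\[
\theta_\mu=f(x_\mu)/\mu,\qquad Q_\mu(h)=f(x_\mu)\|h\|_{x_\mu}^2 .
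\]

\begin{lemma}\label{lem:dom}
Let $\mu\le\mu'\le1$.
\begin{enumerate}
\item[(i)] The form $\tr_{x_\mu}$ vanishes on $S$, and $u\preceq(y(u)/\mu+3)\,x_\mu$ for all $u\in\Sigma$.
\item[(ii)] We have $p\lesssim x_\mu$, $\mu e\lesssim x_\mu$ and $y(x_\mu)\asymp\mu$.
\item[(iii)] In decreasing order, the eigenvalues of $x_\mu$ relative to $x_{\mu'}$ are $\asymp1$, $\asymp\theta_\mu/\theta_{\mu'}$ and $\asymp\mu/\mu'$. In particular,
\begin{equation}\label{eq:mono}
\theta_\mu\lesssim\theta_{\mu'},\qquad \mu/\theta_\mu\lesssim\mu'/\theta_{\mu'} .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The optimality condition reads $\tr_{x_\mu}=y/\mu+\kappa\tau$ with $\kappa\in\RR$. Evaluating at $p$ gives $\kappa\ge0$, and evaluating at $x_\mu$ gives $y(x_\mu)/\mu+\kappa=3$. So $\kappa\le3$ and $y(x_\mu)\le3\mu$. As $u\preceq\tr_x(u)\,x$ for $u\in\Lambda_+$, we obtain (i). Taking $u=p$ and $u=e$ gives the first two claims of (ii). Applying $y$ to the second gives $y(x_\mu)\gtrsim\mu$.

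By (i) and (ii), $(\mu/\mu')x_{\mu'}\lesssim x_\mu\lesssim x_{\mu'}$. Conversely, $x_\mu\preceq rx_{\mu'}$ forces $r\ge1$ on applying $\tau$, and $x_\mu\succeq rx_{\mu'}$ forces $r\lesssim\mu/\mu'$ on applying $y$. This determines the largest and the smallest eigenvalue. The product of all three is $f(x_\mu)/f(x_{\mu'})$, which determines the middle one.
\end{proof}

We next compare the local norms at different points of the path.

\begin{lemma}\label{lem:three}
Let $\mu_1\le\mu_2\le\mu_3\le1$. Abbreviate $x_{\mu_i},\theta_{\mu_i},Q_{\mu_i}$ to $x^{(i)},\theta_i,Q^{(i)}$. Then
\begin{gather}
Q^{(1)}\lesssim Q^{(2)}\lesssim\frac{\mu_2}{\mu_1}\,Q^{(1)},\label{eq:two}\\
Q^{(2)}\lesssim Q^{(1)}+\frac{\theta_2}{\theta_3}\,Q^{(3)},\qquad
Q^{(2)}\lesssim\frac{\theta_2}{\theta_1}\,Q^{(1)}+\frac{\mu_2}{\mu_3}\,Q^{(3)}.\label{eq:three}
\end{gather}
\end{lemma}
\begin{proof}
Fix $h\in S$. By Theorem \ref{thm:BK} there are Hermitian matrices $X_1,X_2,X_3\succ0$ and $H$ with
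\[
f\Bigl(\sum t_ix^{(i)}+th\Bigr)=\det\Bigl(\sum t_iX_i+tH\Bigr).
\]
Relative eigenvalues, and hence norms and order relations, are the same on both sides. In particular $\tr(X_i^{-1}H)=0$.

Let $\{i,j\}=\{1,2\}$. After a congruence, $X_i=I$ and $X_j=\diag(u_1,u_2,u_3)$ with $u_1\le u_2\le u_3$. Then $\tr H=0$, so $H_{33}^2\le2H_{11}^2+2H_{22}^2$, and
\[
\frac{Q^{(j)}(h)}{f(x^{(i)})}=\sum_{k,l}\frac{u_1u_2u_3}{u_ku_l}|H_{kl}|^2
\ge u_1\sum_{(k,l)\ne(3,3)}|H_{kl}|^2\ge\frac{u_1}3\,\frac{Q^{(i)}(h)}{f(x^{(i)})}.
\]
By Lemma \ref{lem:dom}(iii), $u_1\asymp1$ if $i=1$ and $u_1\asymp\mu_1/\mu_2$ if $i=2$. This proves \eqref{eq:two}.

For \eqref{eq:three}, put $D_i=\diag(1,\theta_i,\mu_i)$, so that $\det D_i=f(x^{(i)})$. By Lemma \ref{lem:dom}(iii) we can choose a congruence such that $X_3=D_3$ and $X_1$ is diagonal with $X_1\asymp D_1$. We claim that also $X_2\asymp D_2$. The matrix $Y=D_2^{-1/2}X_2D_2^{-1/2}$ has determinant $1$. From $X_2\lesssim X_3$ we get $Y_{11}\lesssim1$, and from $X_2\lesssim(\mu_2/\mu_1)X_1$ we get $Y_{33}\lesssim1$. Moreover $X_2\gtrsim X_1+(\mu_2/\mu_3)X_3$, so
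\[
Y=c\diag(1,0,1)+Y'
\]
with $Y'\succeq0$ and an absolute constant $c>0$. Expanding the determinant in principal minors of $Y'$ gives $1\ge c^2Y_{22}$. Thus $Y$ has bounded trace and determinant $1$, so $Y\asymp I$ as claimed.

It follows that, for $i=1,2,3$,
\[
Q^{(i)}(h)\asymp\theta_i\mu_iH_{11}^2+\mu_i|H_{12}|^2+\theta_i|H_{13}|^2+|H_{23}|^2
+\frac{\theta_i}{\mu_i}H_{33}^2+\frac{\mu_i}{\theta_i}H_{22}^2 .
\]
For $i=2$ the last term can be dropped. Indeed, $\hat H=D_2^{-1/2}HD_2^{-1/2}$ satisfies $\tr(Y^{-1}\hat H)=0$ with $Y^{-1}\asymp I$, so $\hat H_{22}$ is bounded by a constant times the largest of the other entries. We compare the five remaining terms using \eqref{eq:mono}. The first three are $\lesssim(\theta_2/\theta_3)Q^{(3)}(h)$ and the other two are $\lesssim Q^{(1)}(h)$. Also, the first two are $\lesssim(\mu_2/\mu_3)Q^{(3)}(h)$ and the other three are $\lesssim(\theta_2/\theta_1)Q^{(1)}(h)$.
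\end{proof}

The representation in this proof depends on $h$ and on the three points. The inequalities nevertheless combine into a description of the whole family by three fixed quadratic forms. From now on we fix an integer $N\ge1$ and put $\varepsilon=16^{-N}$.

\begin{proposition}\label{prop:glue}
There are positive definite quadratic forms $A,B,C$ on $S$ such that
\[
Q_\mu\asymp_n A+\theta_\mu B+\mu C\qquad\text{for all }\mu\in[\varepsilon,1].
\]
\end{proposition}
\begin{proof}
Take $A=Q_\varepsilon$ and $C=Q_1$, and consider the norms
\[
|\cdot|_\mu=\sqrt{Q_\mu/\theta_\mu},\qquad\alpha_\mu=\sqrt{A/\theta_\mu},\qquad\gamma_\mu=\sqrt{\mu C/\theta_\mu}.
\]
For $\mu\le\mu'$, the relations \eqref{eq:mono} and \eqref{eq:two} give
\begin{equation}\label{eq:g1}
\alpha_{\mu'}\lesssim\alpha_\mu\lesssim|\cdot|_\mu,\qquad\gamma_\mu\lesssim\gamma_{\mu'}\lesssim|\cdot|_{\mu'} .
\end{equation}
The two inequalities \eqref{eq:three}, for the triples $(\varepsilon,\mu,\mu')$ and $(\mu,\mu',1)$ respectively, give
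\begin{equation}\label{eq:g2}
|\cdot|_\mu\lesssim|\cdot|_{\mu'}+\alpha_\mu,\qquad|\cdot|_{\mu'}\lesssim|\cdot|_\mu+\gamma_{\mu'} .
\end{equation}
Let $\beta$ be the norm whose unit ball is the convex hull of the unit balls of all $|\cdot|_\mu$, $\mu\in[\varepsilon,1]$. Then $\alpha_\mu+\beta+\gamma_\mu\lesssim|\cdot|_\mu$. By John's theorem, $\beta^2$ is within a factor $n$ of a quadratic form $B$. So it remains to prove that $|h|_\mu\lesssim_n1$ whenever $\alpha_\mu(h)$, $\beta(h)$ and $\gamma_\mu(h)$ are at most $1$.

By Carath\'eodory's theorem, $h$ is a sum of at most $n$ vectors $h_j$ with $\sum|h_j|_{\mu_j}\le1$ for suitable $\mu_j$. Let $h^+$ be the sum of those with $\mu_j\ge\mu$, and $h^-$ the sum of the others. By \eqref{eq:g1}, $\alpha_\mu(h^-)\lesssim1$ and $\gamma_\mu(h^+)\lesssim1$. Subtracting from $h$, we find
\[
\alpha_\mu(h^+)\lesssim1,\qquad\gamma_\mu(h^-)\lesssim1 .
\]
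Number the terms of $h^+$ so that $\mu_1\ge\dots\ge\mu_r$, and put $\mu_{r+1}=\mu$. The partial sum $u_i=h_1+\dots+h_i$ equals $h^+-h_{i+1}-\dots-h_r$, so \eqref{eq:g1} gives $\alpha_{\mu_{i+1}}(u_i)\lesssim1$. By \eqref{eq:g2} and the triangle inequality,
\[
|u_i|_{\mu_{i+1}}\lesssim|u_i|_{\mu_i}+1\le|u_{i-1}|_{\mu_i}+2,\qquad u_0=0.
\]
After $r\le n$ steps we obtain $|h^+|_\mu\lesssim_n1$. The same argument bounds $|h^-|_\mu$, with the $\mu_j$ in increasing order and $\gamma$ in place of $\alpha$.
\end{proof}

We now pass to a logarithmic parameter $s\in[0,N]$, writing
\[
\nu=2^{-s},\qquad\mu=\nu^4,\qquad x(s)=x_\mu .
\]
A \emph{chart} consists of a basis $v_1,\dots,v_{n-2}$ of $S$, exponents $w_1,\dots,w_{n-2}\in\{0,\dots,4\}$, an integer $w$ and a number $c>0$. We always put $v_0=e-p$ and $w_0=4$, so that $v_0,\dots,v_{n-2}$ is a basis of $\ker\tau$.

\begin{proposition}\label{prop:charts}
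There are $K=2^{O(n)}$ and a list of at most $5\binom n2$ charts with the following property. For every $s\in[0,N]$, some chart in the list satisfies
\begin{equation}\label{eq:chart}
\frac1K\le\frac{f(x(s))}{c\nu^w}\le K,\qquad
\frac{|\zeta|}K\le\Bigl\|\sum_{i=0}^{n-2}\zeta_i\nu^{w_i}v_i\Bigr\|_{x(s)}\le K|\zeta|\quad(\zeta\in\RR^{n-1}).
\end{equation}
\end{proposition}
\begin{proof}
Write each of $A,B,C$ as a sum of $n-2$ squares of linear forms on $S$. The \emph{type} of a set of $n-2$ of these linear forms records how many come from $A$, from $B$ and from $C$. There are $\binom n2$ types. For each type we fix a set whose determinant is largest in absolute value.

Given $s$, write $x=x(s)$ and $\theta=\theta_\mu$, and multiply the three kinds of linear forms by $1$, $\sqrt\theta$ and $\sqrt\mu$. One of the fixed sets has the largest weighted determinant among all sets. By Cramer's rule, every weighted form is a combination of the weighted forms in this set, with coefficients in $[-1,1]$. Use the set as coordinates $h=(h_A,h_B,h_C)$ on $S$. Since $Q_\mu=\theta\mu\|\cdot\|_x^2$, Proposition \ref{prop:glue} becomes
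\begin{equation}\label{eq:box}
\|h\|_x\asymp_n\frac{|h_A|}{\sqrt{\theta\mu}}+\frac{|h_B|}{\sqrt\mu}+\frac{|h_C|}{\sqrt\theta}.
\end{equation}

To determine $\theta$, consider the linear form $g=T(e,p,\cdot)$. It is nonnegative on $\Lambda_+$, and $g(e)=\tau(p)=1$. Lemma \ref{lem:dom}(ii) gives $g(x)\lesssim T(x/\mu,x,x)=\theta$. For $u\in\ker\tau$ we have $6T(e,u,u)=-\|u\|_e^2\le0$. With $u=x-p$ this yields
\[
2g(x)\ge T(e,x,x)=\tfrac13f(x)\tr_x(e)\gtrsim\theta,
\]
because $\tr_x(e)\ge y(e)/\mu$ by the optimality condition. So $g(x)\asymp\theta$.

Let $\omega$ be the norm of $g|_S$ dual to $\|\cdot\|_x$. By \eqref{eq:order} and Lemma \ref{lem:dom}(ii), each of $\omega$, $g(p)$ and $\mu=g(\mu e)$ is $\lesssim\theta$. On the other hand $x=p+tv_0+h$ with $t=y(x)/y(e)\asymp\mu$ and $h\in S$, and $\|h\|_x\lesssim1$ by the same lemma. Applying $g$ gives $\theta\lesssim g(p)+\mu+\omega$. Computing $\omega$ from \eqref{eq:box}, we conclude that
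\[
\theta\asymp_n g(p)+\mu+c_A\sqrt{\theta\mu}+c_B\sqrt\mu+c_C\sqrt\theta,
\]
where $c_A,c_B,c_C\ge0$ depend only on the chosen coordinates. Keep the largest of the five terms. Then $\theta$ is $\asymp_n$ to one of the five monomials
\[
g(p),\qquad\nu^4,\qquad c_A^2\nu^4,\qquad c_B\nu^2,\qquad c_C^2 .
\]
Substituting it for $\theta$ turns $f(x)=\theta\mu$ into a monomial in $\nu$, and the denominators in \eqref{eq:box} into monomials with exponents in $\{0,\dots,4\}$. We absorb their coefficients into the basis vectors. This gives at most five charts for each type.

It remains to include $v_0$. For $u=\zeta_0\mu v_0+h$ with $h\in S$, \eqref{eq:order} gives $|\zeta_0|\asymp|y(u)|/\mu\lesssim\|u\|_x$. As $\|\mu v_0\|_x\lesssim1$, we get $\|u\|_x\asymp|\zeta_0|+\|h\|_x$.
\end{proof}

For $s$ in a closed interval $I$, let $m_I(s)$ be the distance from $s$ to the nearer endpoint.

\begin{theorem}\label{thm:pieces}
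There are $\Delta=O(n)$ and $O(n^2)$ closed intervals with union $[0,N]$ such that, for each of these intervals $I$, some polynomial curve $\pi_I$ of degree at most four satisfies
\[
\|x(s)-\pi_I(2^{-s})\|_{x(s)}\le2^{\Delta-m_I(s)}\qquad\text{whenever }s\in I\text{ and }m_I(s)\ge\Delta .
\]
\end{theorem}
\begin{proof}
Fix a chart from the list for which the closed set $J\subset[0,N]$ of parameters satisfying \eqref{eq:chart} is not empty. Let $I$ be the convex hull of $J$, and write $m=m_I$. Define
\[
\Psi_s(\zeta)=p+\sum_i\zeta_i\nu^{w_i}v_i,\qquad F_s=\frac{f\circ\Psi_s}{c\nu^w},\qquad\zeta(s)=\Psi_s^{-1}(x(s)).
\]
Up to an additive constant, $\Phi_\mu\circ\Psi_s=y(e)\zeta_0-\log F_s$. So $\zeta(s)$ is a zero of
\[
\Theta_s=\nabla F_s-y(e)F_s\cdot(1,0,\dots,0).
\]
At this zero, the Jacobian $D\Theta_s$ equals $-F_s$ times the Hessian of $-\log F_s$.

Let $s\in J$. By \eqref{eq:chart} and $\|x(s)-p\|_{x(s)}\lesssim1$, the quantities
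\[
|\zeta(s)|,\qquad F_s(\zeta(s))^{\pm1},\qquad\|D\Theta_s(\zeta(s))^{-1}\|
\]
are $\lesssim_n1$. Since $|f(x+u)|\le f(x)(1+\|u\|_x)^3$, the same bound holds for the cubic $F_s$ on the unit ball, and hence for its coefficients.

Each coefficient of $F_s$ is a constant times an integer power of $\nu$. It is $\lesssim_n1$ in absolute value at both endpoints of $I$. Therefore it is either independent of $s$, or $\lesssim_n2^{-m(s)}$ throughout $I$. So for all $s,s'\in I$, the coefficients of $F_s$ are $\lesssim_n1$, and those of $F_s-F_{s'}$ are $\lesssim_n2^{-m(s)}+2^{-m(s')}$.

Let $\Delta$ be a sufficiently large constant multiple of $n$, and let $I'=\{s\in I : m(s)\ge\Delta\}$. If $J\cap I'=\emptyset$, then $J$ is covered by two subintervals of $I$ of length at most $\Delta$. For these the assertion is empty.

Otherwise choose $s_0\in J\cap I'$ and put $M=D\Theta_{s_0}(\zeta(s_0))$. By the bounds above, there is a closed ball $\mathcal B$ around $\zeta(s_0)$, with radius $r=2^{-O(n)}$ independent of $\Delta$, on which
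\[
\|M^{-1}D\Theta_s-\mathrm{id}\|\le\tfrac12,\qquad F_s\ge\tfrac12F_{s_0}(\zeta(s_0))\qquad\text{for all }s\in I'.
\]
If $s,s'\in I'$ and both $\zeta(s)$ and $\zeta(s')$ lie in $\mathcal B$, the first inequality gives
\begin{equation}\label{eq:close}
|\zeta(s)-\zeta(s')|\le2\|M^{-1}\|\,\bigl|(\Theta_s-\Theta_{s'})(\zeta(s'))\bigr|\lesssim_n2^{-m(s)}+2^{-m(s')} .
\end{equation}
For $s'=s_0$ this is less than $r/2$, by the choice of $\Delta$. By continuity, $\zeta(s)$ stays in $\mathcal B$ on all of $I'$, so \eqref{eq:close} holds throughout $I'$.

Take for $s'$ the midpoint of $I$, where $m$ is largest, and put $\pi_I(\nu)=\Psi_s(\zeta(s'))$. This is a polynomial of degree at most four in $\nu$. The lower bound for $F_s$ on $\mathcal B$ shows that the Hessian of $-\log F_s$ at $\zeta(s)$ has norm $\lesssim_n1$. Hence
\[
\|x(s)-\pi_I(\nu)\|_{x(s)}\lesssim_n|\zeta(s)-\zeta(s')|\lesssim_n2^{-m(s)}\qquad(s\in I').
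\]
The implied factor does not depend on $\Delta$, so we may assume it is at most $2^\Delta$. Since the sets $J$ cover $[0,N]$, the theorem follows.
\end{proof}

\begin{remark}
Degree three is used in Theorem \ref{thm:BK}, and before that in Lemma \ref{lem:dom}(iii). In any degree the two extreme eigenvalues are known, and the value of $f$ controls only the product of the others. We do not know whether Theorem \ref{thm:pieces} has an analogue for quartics.
\end{remark}

\section{Hyperbolic programming}\label{sec:HP}

Given an affine subspace $L\subset\RR^n$ and a linear form $\ell$, the problem to be solved is
\begin{equation}\label{HP}
\boxed{\begin{aligned}
\ell^*=\inf\ &\ \ell(x)\\
\text{s.t.}\ &\ x\in L\cap\Lambda_+ .
\end{aligned}}
\end{equation}
We begin with the situation of Section \ref{sec:path}, where the feasible set is $\Sigma$ and $\ell$ is normalized.

The function $-\log f$ is a self-concordant barrier with parameter $3$ \cite{Guler}. For $x$ in the relative interior of $\Sigma$, let $\delta_\mu(x)$ be the Newton decrement of $\Phi_\mu$, that is, the norm of $D\Phi_\mu(x)|_{\ker\tau}$ dual to $\|\cdot\|_x$. We call such an $x$ \emph{certified for $s$} if $\delta_\mu(x)\le\frac14$ for $\mu=16^{-s}$. For example, $e$ is certified for $0$. Membership in $\Lambda_{++}$ is read off from the signs of the coefficients of $f(te+x)$. So a test for being certified costs $O(n^3)$ operations, as does a Newton step. We use the following standard facts \cite[Sections 4.1 and 4.2]{Nesterov}.
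\begin{itemize}
\item[(N1)] If $x$ is certified for $s$, then after $j\ge0$ Newton steps it is still certified, and its distance from $x(s)$ in the norm $\|\cdot\|_{x(s)}$ is at most $2^{-2^j}$.
\item[(N2)] If $\tau(x)=1$ and $\|x-x(s)\|_{x(s)}\le\frac18$, then $x$ is certified for $s$.
\item[(N3)] Short-step path following turns a point certified for $s$ into one certified for $s+1$ in $O(1)$ Newton steps.
\end{itemize}

The algorithm does not need to know the intervals of Theorem \ref{thm:pieces}. It extrapolates from five consecutive points and takes the longest step that it can certify.

\begin{algorithm}
\caption{\bf FollowPath}\label{alg}
\begin{algorithmic}[1]
\Procedure{FollowPath}{$f,e,\ell,N$}
\State $(s,x)\gets(0,e)$
\While{$s<N$}
\State from $x$, compute points $z_i$ certified for $s+i$, for $i=0,\dots,4$
\State improve each $z_i$ by $\lceil\log_2N\rceil$ Newton steps
\State $\pi\gets$ the polynomial curve of degree $\le4$ with $\pi(2^{-i})=z_i$
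\State $R\gets$ the largest $2^j\le N-s$ such that $\pi(2^{-2^j})$ is certified for $s+2^j$
\State $(s,x)\gets(s+R,\pi(2^{-R}))$
\EndWhile
\State \Return $x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Let $f$ be any real hyperbolic cubic with pointed cone, let $\ell$ be normalized, and let $N\le2^k$ with $k\ge1$. Algorithm \ref{alg} returns a point $x$ certified for $N$ after $O(n^5k(n+k))$ operations. In particular $x\asymp x(N)$ and $\ell(x)-\min_\Sigma\ell\lesssim16^{-N}$.
\end{theorem}
\begin{proof}
The step $R=1$ is always admissible, since $\pi(\frac12)=z_1$. So the algorithm terminates with a certified point, and the last assertion follows from (N1) and Lemma \ref{lem:dom}(ii). The numbers $2^{-2^j}$ are obtained by repeated squaring, and $16^{-s}$ is updated along with $s$. One round therefore costs $O(n^3k)$ operations.

We count the rounds which start in a given interval $I$ of Theorem \ref{thm:pieces}. We may assume that $\Delta$ exceeds a suitable absolute constant. Suppose that $m=m_I(s)\ge4\Delta$, and let $R\le m/8$ be a power of two. By (N1), Theorem \ref{thm:pieces} and $m\le N$,
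\[
\|z_i-\pi_I(2^{-s-i})\|_{x(s+i)}\lesssim2^{\Delta-m}\qquad(0\le i\le4).
\]
By Lemma \ref{lem:dom}(iii) and \eqref{eq:order}, passing to the norm at $x(s+R)$ costs a factor $O(16^R)$. The curve $t\mapsto\pi(t)-\pi_I(2^{-s}t)$ has degree at most four, and the Lagrange polynomials for the nodes $1,\frac12,\dots,\frac1{16}$ are bounded on $[0,1]$. Applying Theorem \ref{thm:pieces} once more at $s+R$, we get
\[
\|\pi(2^{-R})-x(s+R)\|_{x(s+R)}\lesssim2^{\Delta-m+4R}+2^{\Delta-m+R}\lesssim2^{-\Delta}.
\]
By (N2) the step $R$ is admissible. So the algorithm advances by at least $m/16$.

In such a round, either the distance from the left endpoint of $I$ grows by a factor $17/16$, or the distance to the right endpoint shrinks by a factor $15/16$. There are $O(k)$ rounds of this kind in $I$, and $O(\Delta)$ rounds with $m<4\Delta$. Summing over the intervals gives $O(n^2(n+k))$ rounds.
\end{proof}

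From now on $f$, $e$, $L$ and $\ell$ are rational, with coefficients of bit size at most a given number $b\ge2$. The word \emph{polynomial} will mean polynomial in $n$ and $\log b$. A number obtained from the data in $M$ operations has bit size $2^{O(M)}b$. So the output of one polynomial procedure can serve as data for another, as long as this happens a bounded number of times. For the same reason, a non-constant objective can be normalized in polynomially many operations: multiply it by a power of two whose exponent is found by bisection.

\begin{proposition}\label{prop:section}
Suppose that $e\in L$, that $L\cap\Lambda_+$ is compact, and that $\ell$ is not constant on $L$. Given $k$, a number of operations polynomial in $n$, $\log b$ and $k$ produces a point $\tilde x\in L\cap\Lambda_{++}$ with $\ell(\tilde x)\le\ell^*+2^{-2^k}$, such that $u\lesssim\tilde x$ for every minimizer $u$.
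\end{proposition}
\begin{proof}
By compactness $0\notin L$. We restrict to the span of $L$ and write $L=\{a=1\}$. The form $a$ is positive on $\Lambda_+\setminus\{0\}$, since $a(u)\le0$ would make $u-a(u)e$ a non-zero recession direction. In particular the cone is pointed.

We first move the base point close to the maximizer of $f$ on $L\cap\Lambda_+$. If $a=\tau$, it is there already. Otherwise let $\hat a$ be a normalized positive multiple of $a$, and let $a^*>0$ be its minimum on $\Sigma$. By Lemma \ref{lem:gap} and Theorem \ref{thm:fast}, we can compute $a^*$ up to a factor two. We then find an integer $s\ge0$ with $\mu=16^{-s}\asymp\min(1,a^*)$, and a point $x$ certified for $s$ with respect to $\hat a$. By Lemma \ref{lem:dom},
\[
\hat a(x)\lesssim a^*,\qquad u\lesssim\Bigl(\frac{\hat a(u)-a^*}\mu+3\Bigr)x\lesssim\frac{\hat a(u)}{a^*}\,x\qquad(u\in\Sigma).
\]
So every feasible point is $\lesssim x/a(x)$, and $-\log f$ is within $O(1)$ of its minimum on $L\cap\Lambda_{++}$ at $x/a(x)$. The Newton decrement $\delta$ of $-\log f$ on $L$ is at most $\sqrt3$. While $\delta>\frac14$, a Newton step damped by the factor $\frac14$ lowers $-\log f$ by a constant. So $O(1)$ damped steps give $\delta\le\frac14$, and $O(\log N)$ full steps then give a point $e'\in L$ with $\delta\le\eta/4$, where $\eta=16^{-N}$ and $N$ is chosen below.

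Put $\tau'=\frac13\tr_{e'}$. For feasible $u$ we have
\[
3\,|\tau'(u)-1|=|\tr_{e'}(u-e')|\le\delta\|u-e'\|_{e'}\le3\delta(\tau'(u)+1),
\]
so $|\tau'(u)-1|\le\eta$. Let $W$ be the length of the interval $\ell(L\cap\Lambda_+)$. After subtracting $\ell(e)a$ from $\ell$, we have $|\ell|\le W$ on the feasible set. The bijection $u\mapsto u/\tau'(u)$ onto the section $\{\tau'=1\}$ of $\Lambda_+$ then changes the values of $\ell$ by $O(\eta W)$. In particular, the factor which normalizes $\ell$ at $e'$ is $\asymp1/W$.

Run Algorithm \ref{alg} with base point $e'$, and let $\tilde x$ be the output rescaled to lie in $L$. Then $\ell(\tilde x)-\ell^*\lesssim\eta W$. The image of a minimizer $u$ is within $O(\eta)$ of optimal for the normalized objective, so $u\lesssim\tilde x$ by Lemma \ref{lem:dom}(i). Finally, Lemma \ref{lem:gap} bounds $W$, so the required accuracy is reached with $\log N$ polynomial in $n$, $\log b$ and $k$.
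\end{proof}

We can now prove the main result. Part (2) applies in particular to a compact standard section, after replacing $e$ by $e/e^Te$.

\begin{theorem}\label{thm:exact}
Let $f$ be a cubic form, hyperbolic with respect to $e$, and let $f,e,L,\ell$ and $r$ be rational of bit size at most $b$. A deterministic algorithm solves each of the following tasks with a number of operations polynomial in $n$ and $\log b$.
\begin{enumerate}
\item[(1)] Decide whether $L\cap\Lambda_+$ is empty.
\item[(2)] If $e\in L$ and $L\cap\Lambda_+$ is compact, determine the sign of $\ell^*-r$ in $\{-,0,+\}$ and the least multiplicity of a minimizer of Problem \eqref{HP}.
\end{enumerate}
If the minimizer in \textup{(2)} is unique, one can also find the sign at this point of any integer polynomial given by a straight-line program, at a cost which is in addition polynomial in the length of that program.
\end{theorem}
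\begin{proof}
We start with (2). The case where $\ell$ is constant on $L$ is trivial, so we exclude it. By Lemma \ref{lem:gap}, either $\ell^*=r$ or $|\ell^*-r|\ge2^{-2^q}$ with $q$ polynomial. Proposition \ref{prop:section} with $k=q+2$ therefore determines the sign.

Every minimizer is a non-zero boundary point of a pointed cone, so its multiplicity is $1$ or $2$. The second elementary symmetric function of the eigenvalues is $\sigma(u)=3T(e,u,u)$. On $\Lambda_+$ it is monotone, and it vanishes exactly where the multiplicity is at least $2$. Let $\sigma^*$ be its maximum over the minimizers. By Lemma \ref{lem:gap}, either $\sigma^*=0$ or $\sigma^*\ge\gamma=2^{-2^q}$ with $q$ polynomial. In the second case, the point of Proposition \ref{prop:section} satisfies $\sigma(\tilde x)\ge c\gamma$ for every $k$, where $c>0$ is an absolute rational constant. In the first case, consider the set of $t>0$ such that
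\[
\sigma(x)<c\gamma\quad\text{for all feasible }x\text{ with }\ell(x)\le\ell^*+t .
\]
By compactness it contains all small $t$. Its defining formula has coefficients of bit size $2^{\mathrm{poly}}$, so by Lemma \ref{lem:gap} it contains $2^{-2^k}$ for a polynomial $k$. For this $k$, comparing $\sigma(\tilde x)$ with $c\gamma$ decides between the two cases.

The last assertion is proved in the same way. Let $G$ be the given polynomial and $x^*$ the minimizer. The degree and the bit size of $G$ are at most exponential in the length of the program. So $G(x^*)$ is either zero or at least some $\gamma=2^{-2^q}$ in absolute value. A second application of Lemma \ref{lem:gap} gives a polynomial $k$ for which $|G(\tilde x)-G(x^*)|<\gamma/3$.

For (1), we pass to the quotient by $\Lambda_+\cap-\Lambda_+$, which is the kernel of $\|\cdot\|_e$. So we may assume that the cone is pointed. We may also assume $0\notin L$. Let $V$ be the span of $L$, and write $L=\{x\in V : a(x)=1\}$ for a rational linear form $a$ on $\RR^n$. The problem is feasible if and only if $a$ is positive somewhere on $V\cap\Sigma$. If $e\in V$, this is decided by (2).

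Otherwise we restrict to $V+\RR e$ and write $V=\ker g$ with $g(e)=1$. By (2) we can test whether $\min_\Sigma g>0$, in which case the problem is infeasible. If not, the function
\[
\psi(t)=\max\{a(x) : x\in\Sigma,\ g(x)=t\}
\]
is defined on $[0,1]$, and we have to decide whether $\psi(0)>0$. As $\psi$ is concave and upper semicontinuous, it is continuous at $0$. Two applications of Lemma \ref{lem:gap} give $\gamma=2^{-2^q}$ and $t=2^{-2^k}$, with $q$ and $k$ polynomial, such that
\[
\psi(0)=0\ \text{ or }\ |\psi(0)|\ge\gamma,\qquad\text{and}\qquad|\psi(t)-\psi(0)|<\gamma/4 .
\]
Proposition \ref{prop:section} yields a point of $\Sigma\cap\Lambda_{++}$ with $g<t$. On the segment from this point to $e$ we find $e'\in\Lambda_{++}$ with $g(e')=t$. Now $\Sigma\cap\{g=t\}$ is a compact section through $e'$. Applying Proposition \ref{prop:section} with base point $e'$, we compute $\psi(t)$ up to an error less than $\gamma/4$. This decides whether $\psi(0)>0$.
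\end{proof}

\subsection{Examples}

\begin{example}[Sums of square roots]\label{ex:roots}
Let $a_1,\dots,a_{n-2}$ be distinct primes. Choose a rational $c$ such that $0<c+\frac23\sum\sqrt{a_i}<\frac23$, and let
\[
P(w,z)=c-w^2+\sum_i\Bigl(z_i-\frac{z_i^3}{3a_i}\Bigr).
\]
On $z_i\ge0$, the $i$-th summand has maximum $\frac23\sqrt{a_i}$ at $z_i=\sqrt{a_i}$. So $P$ is negative on the boundary of $\{z\ge0\}$, and $\{P>0\}$ has a bounded component inside this region. After a rational translation, Lemma \ref{lem:oval} gives a cubic program in $n$ variables. The minimum $w^*$ of $w$ satisfies $(w^*)^2=c+\frac23\sum\sqrt{a_i}$, a number of degree $2^{n-2}$. Every rational univariate representation of the solution thus has degree at least $2^{n-2}$. \hfill$\blacksquare$
\end{example}

\begin{example}[Hankel matrices]
Let $f=\frac18\det(x_{i+j})_{0\le i,j\le2}$ and $e=(3,0,1,0,3)$, so that $\tau=\frac18(x_0+2x_2+x_4)$. The minimizer of $x_4$ on $\Sigma$ is $(8,0,0,0,0)$, of multiplicity two. By symmetry $x_1=x_3=0$ on the central path, where $8f=x_2(x_0x_4-x_2^2)$. Maximizing this at a fixed value $x_4\asymp\mu$ gives $\theta_\mu\asymp\sqrt\mu$. The unit ball of the local norm has width $\asymp\mu^{i/4}$ in the coordinate $x_i$ for $1\le i\le4$. So fourth roots do occur in Proposition \ref{prop:charts}. \hfill$\blacksquare$
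\end{example}

\begin{example}[Derivative relaxations]
Let $F$ be hyperbolic of degree $d\ge3$. Its derivative of order $d-3$ in the direction $e$ is a hyperbolic cubic whose cone contains that of $F$ \cite{Renegar}. Theorem \ref{thm:exact} applies to this relaxation, whatever $d$ and $n$ are. For the $3$-ellipse, it is the last of the relaxations solved symbolically in \cite{NP}. \hfill$\blacksquare$
\end{example}

\section{Hardness}\label{sec:hard}

To encode a product $u_3=u_1u_2$ in a minimization problem one would use $|u_3-u_1u_2|^2$, which has degree four. For unit quaternions the quartic term can be cancelled. We therefore first translate integer arithmetic into products of unit quaternions. The use of commutators for multiplication is borrowed from Ben-Or and Cleve \cite{BC} and from the Solovay--Kitaev algorithm \cite{DN}.

\begin{lemma}\label{lem:quat}
From a straight-line program computing an integer $v\ne0$, one can construct in polynomial time a list of $m\ge2$ relations
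\[
q_1=\frac{200+\qi}{200-\qi},\qquad q_j=\phi_j(q_{j'})\,\psi_j(q_{j''})\qquad(j',j''<j\le m),
\]
where $\phi_j,\psi_j$ are signed permutations of the four real coordinates, such that the $\qi$-coordinate $\xi^*$ of $q_m$ has the sign of $v$ and $|\xi^*|\le64^{-m}$.
\end{lemma}
\begin{proof}
Say that a unit quaternion $q$ \emph{codes} $a\in\RR$ with error $\eta$ if $|q-1-a\qi|\le\eta$. Then its conjugate $\bar q$ codes $-a$ with the same error. Let $\phi$ permute $\qi\to\qj\to\qk\to\qi$, and let $q*r=u\,u'\,\bar u\,\bar u'$, where $u=\phi(q)$ and $u'=\phi^2(r)$. Suppose that $q$ and $r$ code $a$ and $a'$ with error $\eta$, and that $|a|,|a'|,\eta\le\beta$. Then
\begin{equation}\label{eq:code}
\begin{aligned}
qr\ &\text{ codes }a+a'\text{ with error }2\eta+4\beta^2,\\
q*r\ &\text{ codes }2aa'\text{ with error }6\beta\eta+8\beta^3 .
\end{aligned}
\end{equation}
The first line follows by expanding. For the second, we have $q*r-1=(uu'-u'u)(u'u)^{-1}$, where $|uu'-u'u-2aa'\qi|\le6\beta\eta$ and $|(u'u)^{-1}-1|\le4\beta$.

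We first produce a very small number. The quaternion $q_1$ codes $10^{-2}$ with error $10^{-4}$. Suppose that $q$ codes $\epsilon\in(0,10^{-2}]$ with error $\epsilon^2$. Write $r=q*q=1+X$, so that $|X-2\epsilon^2\qi|\le0.14\,\epsilon^2$. Let $r'$ be $r$ with the signs of its $\qj$- and $\qk$-coordinates reversed, and let $\epsilon'$ be twice the $\qi$-coordinate of $X$. Then $3.7\epsilon^2\le\epsilon'\le5\epsilon^2$. Since $2\operatorname{Re}X=-|X|^2$, the product $rr'$ codes $\epsilon'$ with error $2|X|^2\le(\epsilon')^2$. So the construction can be repeated.

Let $v_0=1,v_1,\dots,v_s=v$ be the values of the program, padded so that $s$ is large. They are bounded by $M=2^{2^s}$. After $3s$ repetitions we have a quaternion coding some $\epsilon\in(0,2^{-2^{3s}}]$ with error $\epsilon^2$. Put
\[
\gamma_0=\epsilon,\qquad\gamma_{l+1}=2\gamma_l^2,\qquad\eta_l=(22M^3)^l\epsilon .
\]
Then $\gamma_l\le\eta_l\le\frac12$ for $l\le s$. By induction on $l$ we construct quaternions coding $\gamma_lv_0,\dots,\gamma_lv_l$ with error $\gamma_l\eta_l$. We use \eqref{eq:code} with $\beta=M\gamma_l$.

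If $v_{l+1}$ is a sum or a difference, we first code $\gamma_lv_{l+1}$ by a product, with error at most $6M^2\gamma_l\eta_l\le\beta$. We then combine every available code by $*$ with the code of $\gamma_lv_0$. If $v_{l+1}$ is a product, we obtain its code by applying $*$ to the codes of the two factors. The results code $\gamma_{l+1}v_0,\dots,\gamma_{l+1}v_{l+1}$ with error at most
\[
36M^3\gamma_l^2\eta_l+8M^3\gamma_l^3\le\gamma_{l+1}\eta_{l+1}.
\]
In total we use $m=O(s^2)$ products, the last of which codes $\gamma_sv$ with error $\gamma_s/2$. So $\xi^*$ has the sign of $v$, and $|\xi^*|\le2M\epsilon\le64^{-m}$ for large $s$.
\end{proof}

\begin{theorem}\label{thm:hard}
$\PosSLP$ has a polynomial-time many-one reduction to deciding $\ell^*<r$ for a hyperbolic cubic with compact standard section. It also has such a reduction to deciding whether an affine subspace meets the hyperbolicity cone of a cubic.
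\end{theorem}
\begin{proof}
Replacing $v$ by $2v-1$, we may assume $v\ne0$. Take $q=(q_1,\dots,q_m)$ from Lemma \ref{lem:quat}. In quaternion variables $u=(u_1,\dots,u_m)\in\RR^{4m}$, define $P_1=|u_1-q_1|^2$ and
\[
P_j=|u_j-\phi_j(u_{j'})\psi_j(u_{j''})|^2-(|u_{j'}|^2-1)(|u_{j''}|^2-1)\qquad(j\ge2).
\]
The norm is multiplicative, so the terms of degree four cancel. Each $P_j$ vanishes at $q$ together with its gradient. Put $h=u-q$. For $j\ge2$, the cubic part of $P_j$ in $h$ is at most $2|h|^3$ in absolute value, and the quadratic part is
\[
\bigl|h_j-\phi_j(h_{j'})\psi_j(q_{j''})-\phi_j(q_{j'})\psi_j(h_{j''})\bigr|^2
-4\langle q_{j'},h_{j'}\rangle\langle q_{j''},h_{j''}\rangle .
\]
This lies between $\frac12|h_j|^2-4|h_{j'}|^2-4|h_{j''}|^2$ and $13|h|^2$.

Let $P=\sum_j64^{m-j}P_j$ and $\rho=64^{-m}$. The quadratic part of $P$ is at least $(\frac12-\frac8{63})|h|^2$, and its cubic part is at most $\frac2{63}|h|^3/\rho$ in absolute value. Hence
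\[
\tfrac14|h|^2\le P\le|h|^2/\rho\qquad\text{for }|h|\le\rho .
\]
Let $\xi$ be the $\qi$-coordinate of $u_m$, and consider the rational cubic
\[
G(w,u)=\frac{\rho^2}{16}-w^2-P(u)+\xi^3 .
\]
For $|h|\le\rho$ we have $|\xi|^3\le8\rho^3$. So $G<0$ wherever $|h|=\rho$, while $G>0$ for $w=0$ and $|h|\le\rho^2$. Therefore this small ball lies in a bounded component $U$ of $\{G>0\}$, and $U\subset\{|h|<\rho\}$. Evaluating the relations with $O(m)$ bits of precision gives a rational point of the small ball. We move it to the origin. By Lemma \ref{lem:oval}, $\overline U$ is then the standard section of a hyperbolic cubic.

If $\xi^*>0$, then $G(w,q)>0$ for $|w|\le\rho/4$, so the minimum of $w$ on $\overline U$ is less than $-\rho/4$. If $\xi^*<0$, then $\xi^3<|h|^3\le P$ for $|h|\le\rho$, so $|w|<\rho/4$ on $\overline U$. This gives the first reduction, with $\ell=w$ and $r=-\rho/4$. For the second, use the subspace $\{x_0=1,\ w=-\rho/4\}$.
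\end{proof}

Together with Theorem \ref{thm:exact} and \cite{ABKM}, this determines the complexity of the problem. Hyperbolicity of the input is a promise here, as it is in \cite{NP}.

\begin{corollary}
For hyperbolic cubics, deciding feasibility, and comparing the optimal value on a compact standard section with a rational number, are both polynomial-time Turing equivalent to $\PosSLP$.
\end{corollary}

We end with the second task of \cite{NP}, the search for the maximal multiplicity. The construction adapts the cubic forms used by Nesterov \cite{Nesterov2} and Saunderson \cite{Saunderson} for their hardness results. See \cite{BDJ} for related completeness results in degree four.

\begin{proposition}\label{prop:mult}
It is $\exists\RR$-complete to decide whether the standard section of a hyperbolic cubic contains a point of multiplicity two.
\end{proposition}
\begin{proof}
Membership is clear. It is $\exists\RR$-hard to decide whether rational quadratic polynomials have a common zero in the unit ball \cite[Lemma 3.9]{Schaefer}. Adding a slack variable and homogenizing, we see that it is also hard to decide whether quadratic forms $u^TA_iu$ have a common real zero $u\ne0$.

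Put $\epsilon=(1+\sum\|A_i\|^2)^{-1}$, with the Frobenius norm. The operator $E(Y)=Y-\epsilon\sum\langle A_i,Y\rangle A_i$ on symmetric matrices is positive definite. Let $|Y|^2=\langle Y,E^{-1}Y\rangle$ and $r^2=\frac13(2|u|^2+|Y|^2)$. By the Cauchy--Schwarz inequality and the inequality of the means,
\[
|u^TYu|\le|Y|\Bigl(|u|^4-\epsilon\sum(u^TA_iu)^2\Bigr)^{1/2}\le|Y|\,|u|^2\le r^3 .
\]
So the cubic $f(t,u,Y)=t^3-3tr^2+2u^TYu$ has nonnegative discriminant in $t$, and it is hyperbolic with respect to $(1,0,0)$. A point $(1,u,Y)$ has multiplicity two exactly when $r=1$ and $u^TYu=1$. Its eigenvalues are then $0,0,3$, so it lies in the cone. Equality in the display forces $|u|=1$ and $u^TA_iu=0$ for all $i$. Conversely, for such a vector $u$ the point $(1,u,uu^T)$ has multiplicity two.
\end{proof}

Multiplying $f$ by a power of the homogenizing variable changes neither the standard section nor the multiplicities on it. So Theorem \ref{thm:hard} and Proposition \ref{prop:mult} hold in every fixed degree $d\ge3$. Whether Theorem \ref{thm:exact} does remains open.

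\begin{thebibliography}{99}

\bibitem{AZ} A.~A. Ahmadi and J. Zhang, \emph{Complexity aspects of local minima and related notions}, Adv. Math. 397 (2022).

\bibitem{ABGJ} X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, \emph{Log-barrier interior point methods are not strongly polynomial}, SIAM J. Appl. Algebra Geom. 2 (2018).

\bibitem{ADLNV} X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.~A. V\'egh, \emph{Interior point methods are not worse than Simplex}, arXiv:2206.08810.

\bibitem{ABKM} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen and P.~B. Miltersen, \emph{On the complexity of numerical analysis}, SIAM J. Comput. 38 (2009).

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in real algebraic geometry}, 2nd ed., Springer, 2006.

\bibitem{BC} M. Ben-Or and R. Cleve, \emph{Computing algebraic formulas using a constant number of registers}, SIAM J. Comput. 21 (1992).

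\bibitem{BDJ} M. Bl\"aser, S. Dutta and G. Jindal, \emph{Problems from optimization and computational algebra equivalent to Hilbert's Nullstellensatz}, arXiv:2510.19704.

\bibitem{BK} A. Buckley and T. Ko\v{s}ir, \emph{Determinantal representations of smooth cubic surfaces}, Geom. Dedicata 125 (2007).

\bibitem{DN} C.~M. Dawson and M.~A. Nielsen, \emph{The Solovay--Kitaev algorithm}, Quantum Inf. Comput. 6 (2006).

\bibitem{ESY} K. Etessami, A. Stewart and M. Yannakakis, \emph{A polynomial time algorithm for computing extinction probabilities of multitype branching processes}, SIAM J. Comput. 46 (2017).

\bibitem{Garding} L. G{\aa}rding, \emph{An inequality for hyperbolic polynomials}, J. Math. Mech. 8 (1959).

\bibitem{Guler} O. G\"uler, \emph{Hyperbolic polynomials and interior point methods for convex programming}, Math. Oper. Res. 22 (1997).

\bibitem{HNS1} D. Henrion, S. Naldi and M. Safey El Din, \emph{Exact algorithms for linear matrix inequalities}, SIAM J. Optim. 26 (2016).

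\bibitem{HNS2} D. Henrion, S. Naldi and M. Safey El Din, \emph{Exact algorithms for semidefinite programs with degenerate feasible set}, arXiv:1802.02834.

\bibitem{Cubic} \emph{Interior point methods for local cubic minimization}, arXiv:2612.10586.

\bibitem{Meiburg} A. Meiburg, \emph{$\exists\RR\subseteq\mathsf{CH}$}, arXiv:2610.10514.

\bibitem{NP} S. Naldi and D. Plaumann, \emph{Symbolic computation in hyperbolic programming}, arXiv:1612.07340.

\bibitem{Nesterov2} Yu. Nesterov, \emph{Random walk in a simplex and quadratic optimization over convex polytopes}, CORE Discussion Paper, 2003.

\bibitem{Nesterov} Yu. Nesterov, \emph{Introductory lectures on convex optimization}, Kluwer, 2004.

\bibitem{Nuij} W. Nuij, \emph{A note on hyperbolic polynomials}, Math. Scand. 23 (1968).

\bibitem{PK} L. Porkolab and L. Khachiyan, \emph{On the complexity of semidefinite programs}, J. Global Optim. 10 (1997).

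\bibitem{Renegar} J. Renegar, \emph{Hyperbolic programs, and their derivative relaxations}, Found. Comput. Math. 6 (2006).

\bibitem{Saunderson} J. Saunderson, \emph{Certifying polynomial nonnegativity via hyperbolic optimization}, SIAM J. Appl. Algebra Geom. 3 (2019).

\bibitem{Schaefer} M. Schaefer, \emph{Realizability of graphs and linkages}, in: Thirty essays on geometric graph theory, Springer, 2013.

\bibitem{SWM} J. Stoer, M. Wechs and S. Mizuno, \emph{High order infeasible-interior-point methods for solving sufficient linear complementarity problems}, Math. Oper. Res. 23 (1998).

\bibitem{TV} S.~P. Tarasov and M.~N. Vyalyi, \emph{Semidefinite programming and arithmetic circuit evaluation}, Discrete Appl. Math. 156 (2008).

\bibitem{Tiwari} P. Tiwari, \emph{A problem that is easier to solve on the unit-cost algebraic RAM}, J. Complexity 8 (1992).

\bibitem{VY} S.~A. Vavasis and Y. Ye, \emph{A primal-dual interior point method whose running time depends only on the constraint matrix}, Math. Programming 74 (1996).

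\end{thebibliography}

\end{document}
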